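\documentclass[10pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,fullpage}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\Exp}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cw}{\mathbf{cw}}
\newcommand{\wid}{\mathbf{w}}

\title{How Much Foresight Helps Polynomial-Time Scheduling\\ for Cooperative Computing on $k$-partite Task Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

Consider $p$ processors that must carry out $t$ unit-length, idempotent tasks over a network that keeps breaking apart and reconnecting. At any moment the processors form groups. A group pools everything its members know, and it hears nothing from other groups until the network changes. It may stop only when it knows that all tasks are done. The cost of a computation, called its \emph{work}, is the number of task executions, repetitions included.

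An adversary decides how the groups split and merge and how many tasks each group has time for. The scheduler decides which tasks these are. Its choice is restricted by a $k$-partite dependency graph: a group can start a task only when it knows that the prerequisites of that task are done.

The known bounds for this problem \cite{GRS,KRS} compare an on-line scheduler with an omniscient one, and they grow linearly with a parameter of the network called the computation width. The omniscient scheduler has two advantages. It sees the future, and it has unlimited time to plan. We ask how far the bounds can be improved by a scheduler that has only the first advantage: it is told all future groups and quotas, but must compute its schedule in polynomial time.

We show that, unless $\mathrm{P}=\mathrm{NP}$, the linear dependence on the computation width remains, and we locate its coefficient in two cases. With two levels, of which the first holds at most half of the tasks, foresight gains almost nothing. With many levels of equal size, each depending on all of the previous one, it gains a factor that tends to exactly two as the number of levels grows.

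\section{Our Results}

Georgiou, Russell and Shvartsman \cite{GRS} introduced the computation width $\cw$ and proved that the optimal competitive ratio for independent tasks is $1+\cw/e$. Kari, Russell and Shashidhar \cite{KRS} considered \emph{complete} $k$-level task graphs, in which each task depends on the whole preceding level. Let $\alpha_1$ be the fraction of tasks in the first level. For two levels they give their algorithm Modified-$RS$ the ratio
\begin{equation}\label{eq:krs}
1+\cw\left(1-\alpha_1+\alpha_1e^{-1-c(1-\alpha_1)/\alpha_1}\right),\qquad c=e+o(1).
\end{equation}
For $k$ levels their coefficient of $\cw$ is again $1-\alpha_1$ plus a positive term, so for equal levels it exceeds $1-1/k$. They also state matching on-line lower bounds. Those bounds rest on the scheduler's ignorance of the future. They leave open whether an efficient scheduler that knows the future could have ratio $1$.

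We prove the following. The lower bounds assume $\mathrm{P}\ne\mathrm{NP}$ and concern the coefficient of $\cw$ as $\cw$ grows. They hold even if the network is initially connected and $\cw\le t^{\epsilon}$. Both algorithms are off-line and deterministic.

\emph{Two levels.} On complete $2$-level graphs, no polynomial-time algorithm has a coefficient below $1-\alpha_1$. The same holds for $k\ge2$ levels of any prescribed relative sizes if the graph need not be complete (Theorem~\ref{thm:two}). For $\alpha_1\le1/2$ and initially connected networks this is tight, because our algorithm \emph{Rank} has ratio $(1-\alpha_1)\cw+2\sqrt{\cw}$ (Theorem~\ref{thm:rank}). In that range, foresight removes exactly the exponential term from the coefficient in \eqref{eq:krs}. This term is less than $0.013$.

\emph{Equal levels.} On complete graphs with $k\ge2$ equal levels, no polynomial-time algorithm has a coefficient below $\lfloor k/2\rfloor/k$ (Theorem~\ref{thm:half}). Our algorithm \emph{Ladder} has ratio $1+(\frac12+\frac1k)\cw$ on these graphs, for every computation pattern (Theorem~\ref{thm:ladder}). The best coefficient attainable in polynomial time is therefore $\frac12+O(1/k)$, whereas that of \cite{KRS} tends to $1$.

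We know of no earlier hardness result for the off-line problem in this model, and our proofs do not use the theorems of \cite{GRS,KRS}. Scheduling with repeated executions has been studied for other objectives and communication models \cite{PY,PBY}. Our reduction is closer to hardness results for the domatic number \cite{FHKS} and for rainbow-colorable hypergraphs \cite{BGL,ABP}. The device of permuting the colors of a $3$-coloring to obtain disjoint solutions comes from \cite{FHKS}. The additional difficulty here is that hardness must survive from level to level, although a few groups always get ahead. Our analysis of Ladder shares with \cite{GRS} the idea of charging excess work to earlier work of the optimum.

\section{Model and Definitions}

We use the model of \cite{GRS,KRS}.

\begin{definition}
A \textbf{$k$-level task graph} has $t$ tasks, divided into levels $V_1,\dots,V_k$. Each edge goes from some $V_i$ to $V_{i+1}$, and each task outside $V_1$ has an incoming edge. A task \textbf{depends} on all other tasks from which it can be reached. We write $\alpha_i=|V_i|/t$. The graph is \textbf{complete} if all edges between consecutive levels are present, and \textbf{balanced} if all levels have the same size.
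\end{definition}

\begin{definition}
A \textbf{computation pattern} is a directed acyclic graph $C$ whose vertices are called groups. A group $v$ has a nonempty set of processors and a quota $h(v)\in\{0,\dots,t\}$. The sources partition the $p$ processors. Each edge carries a nonempty set of processors. The incoming edges of a group, if it has any, partition its processors, and so do its outgoing edges. The quotas on each maximal path add up to at least $t$. The pattern is \textbf{initially connected} if it has one source.
\end{definition}

\begin{definition}
Order the groups by reachability. The \textbf{width} $\wid(C)$ is the size of a largest antichain. The \textbf{computation width} $\cw(C)$ is the size of a largest antichain whose members are all reachable from one group.
\end{definition}

Groups that share a processor are comparable, so $\cw(C)\le\wid(C)\le p$. If $C$ is initially connected then $\cw(C)=\wid(C)$.

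\begin{definition}
Replace each group $v$ by a chain of $h(v)$ \textbf{slots}, and order slots of different groups as their groups are ordered. A \textbf{schedule} lets slots execute tasks as follows. A slot $s$ \textbf{knows} the set $K(s)$ of tasks executed by the slots $s'<s$. If $|K(s)|=t$, then $s$ is \textbf{idle}. Otherwise $s$ is \textbf{active}, and it executes one task outside $K(s)$ that depends only on tasks in $K(s)$. The \textbf{work} of the schedule is the number of active slots, and $W_\OPT$ is the least work of any schedule.
\end{definition}

This is the optimum of \cite{KRS}: a deterministic algorithm yields a schedule on $C$, and any schedule for $C$ can be built into a deterministic algorithm. An \emph{off-line algorithm} receives the task graph and the pattern, both listed explicitly, and outputs a schedule. It has \emph{ratio} $R$ if the work is always at most $R\cdot W_\OPT$. The number of slots is polynomial in the input size.

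We use three elementary facts. First, a chain of slots whose first member knows $y$ tasks has at most $t-y$ active slots. Second, every schedule executes every task, so $W_\OPT\ge t$. Third, by Dilworth's theorem \cite{Dil}, all slots can be covered by $\wid(C)$ disjoint chains, and the slots $s\ge x$, for any fixed slot $x$, can be covered by $\cw(C)$ disjoint chains.

\section{Lower Bounds and Algorithms Rank and Ladder}

We first prove the two lower bounds and then describe the algorithms that meet them.

\begin{theorem}\label{thm:two}
Fix $k\ge2$, positive rationals $\alpha_1,\dots,\alpha_k$ with sum $1$, and $\epsilon>0$. For $k$-level task graphs with these level fractions, and initially connected patterns with $1/\epsilon\le\cw=p\le t^\epsilon$, it is NP-hard to distinguish between
\[
W_\OPT\le(1+\epsilon)t\qquad\text{and}\qquad W_\OPT\ge(1-\alpha_1-\epsilon)\,\cw\cdot t .
\]
For $k=2$ this holds for complete task graphs.
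\end{theorem}

\begin{theorem}\label{thm:half}
Fix $k\ge2$ and $\epsilon>0$. For complete balanced $k$-level task graphs, and initially connected patterns with $1/\epsilon\le\cw=p\le t^\epsilon$, it is NP-hard to distinguish between
\[
W_\OPT\le(1+\epsilon)t\qquad\text{and}\qquad W_\OPT\ge\left(\frac{\lfloor k/2\rfloor}{k}-\epsilon\right)\cw\cdot t .
\]
\end{theorem}

In both statements $\epsilon$ is taken small enough that the two cases are disjoint. Suppose a polynomial-time algorithm has ratio $(\theta+o(1))\cw$ as $\cw\to\infty$, where $\theta<1-\alpha_1$ or $\theta<\lfloor k/2\rfloor/k$ respectively. For small $\epsilon$, the work of its schedule tells the two cases apart, so $\mathrm{P}=\mathrm{NP}$. For a randomized algorithm with such an expected ratio, Markov's inequality gives $\mathrm{RP}=\mathrm{NP}$.

Both theorems are proved by reduction from graph $3$-colorability, which is NP-complete \cite{GJS}. An \emph{exact transversal} of a family of sets is a set that meets each member exactly once.

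\begin{lemma}\label{lem:base}
Given a graph $\Gamma$, one can construct in polynomial time a set $Y$ and $6$-element subsets $F_1,\dots,F_q$ with union $Y$, where $q\ge\max(|Y|,8)$ is a power of two, with the following properties. If $\Gamma$ is $3$-colorable, then $Y$ can be partitioned into six exact transversals. Otherwise there is no exact transversal.
\end{lemma}

\begin{proof}
Let the colors be $1,2,3$. For each vertex $v$, take the six points $(v,a,j)$, where $a$ is a color and $j=\pm1$. These form one set. For each edge $e=(u,v)$, take the six points $(e,a_1,a_2)$ with colors $a_1\ne a_2$. For each such edge and each color $a$, add the two sets
\[
\{(u,a,\pm1)\}\cup\{(e,a_1,a_2):a_1\ne a\},\qquad
\{(v,a,\pm1)\}\cup\{(e,a_1,a_2):a_2\ne a\}.
\]
Repeat sets until their number $q$ is as required.

Let $\chi$ be a proper coloring. For a permutation $\sigma$ of the colors, the points $(v,\sigma\chi(v),\operatorname{sgn}\sigma)$ and $(e,\sigma\chi(u),\sigma\chi(v))$, over all vertices and edges, form an exact transversal. The six permutations use each point exactly once.

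Conversely, an exact transversal contains exactly one point $(v,\chi(v),j)$ for each $v$, which defines $\chi$. Let $e=(u,v)$. A set for $e$ and $u$ with $a\ne\chi(u)$ forces the transversal to contain some point $(e,a_1,a_2)$. The set for $u$ with $a=\chi(u)$ forces $a_1=\chi(u)$, and likewise $a_2=\chi(v)$. Hence $\chi(u)\ne\chi(v)$.
\end{proof}

We now build a piece of a pattern that has two rounds, each long enough for one level. If $\Gamma$ is not $3$-colorable, almost all of the second round will be lost. Given a positive integer $L$, let $r$ be the least power of two with $r\ge288Lq^7$, let $b$ be a positive multiple of $r^4$, and put
\[
p=(6r+1)r^4,\qquad M=qrb,\qquad \Delta=rb/q^2 .
\]
Let $\F$ be the field with $r$ elements, and let $\phi:\F\to[q]$ take each value $r/q$ times. If $f$ is uniform among the $r^4$ polynomials over $\F$ of degree at most $3$, then by interpolation the indices $\phi(f(c))$, $c\in\F$, are uniform and $4$-wise independent \cite{Jof}.

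Let $n\ge M$, and let $n'\le LM$ be a multiple of $r^4$. The \emph{stage} $\Sigma(n,n')$ begins with an entry group and ends with an exit group. Each of these holds all $p$ processors and has quota $0$. The two rounds lie between them.
\begin{enumerate}
\item The entry group splits into a \emph{main group} with quota $n-6rb$, and a \emph{point group} $(c,y)$ with quota $b$ for each $c\in\F$ and $y\in Y$.
\item For each polynomial $f$ as above there is a \emph{probe} with quota $n'/r^4$. It receives one processor from the main group, and one from each of the $6r$ point groups $(c,y)$ with $y\in F_{\phi(f(c))}$. The probes then merge into the exit group.
\end{enumerate}
Each first-round group gets as many processors as it sends on, and this number is positive. The point groups have at most $M$ slots in total, so the stage has at most $n+n'+M$ slots.

\begin{lemma}\label{lem:stage}
Let $V$ be a level with $n$ tasks.
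\begin{enumerate}
\item[(a)] Suppose $\Gamma$ is $3$-colorable and the entry group knows exactly the levels before $V$. Then the first round can be scheduled so that it executes only tasks of $V$ and every probe starts out knowing all of $V$.
\item[(b)] Suppose $\Gamma$ is not $3$-colorable and the entry group knows at most $\Delta$ tasks of $V$. Then, in every schedule, at most $\Delta$ slots of the stage execute a task that depends on all of $V$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The main group executes $n-6rb$ tasks of $V$. Divide the rest into blocks $B_{c,j}$ of size $b$, for $c\in\F$ and $1\le j\le6$. The point group $(c,y)$ executes $B_{c,j}$, where $y$ lies in the $j$th exact transversal. Every probe then receives every block.

(b) Fix a schedule. Choose a set $R\subseteq V$ of exactly $6rb-\Delta$ tasks that are neither known at entry nor executed by the main group. For $\tau\in R$, let $X_\tau$ be the set of point-group slots that execute $\tau$. For $a\in[q]^{\F}$, define
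\[
m_\tau(a)=\sum_{c\in\F}m_{\tau,c}(a_c),
\]
where $m_{\tau,c}(i)$ counts the slots of $X_\tau$ in the groups $(c,y)$ with $y\in F_i$. The probe $f$ corresponds to the vector $a=(\phi(f(c)))_{c}$, and $m_\tau(a)$ is the number of executions of $\tau$ that precede it.

Call a probe \emph{successful} if it executes a task that depends on all of $V$. A successful probe must itself execute every $\tau\in R$ with $m_\tau(a)=0$. Its quota is at most $LM/r^4\le\Delta$, so there are at most $\Delta$ such tasks. Also $\sum_{\tau\in R}m_\tau(a)\le6rb$. Hence a successful probe satisfies
\[
\sum_{\tau\in R}|m_\tau(a)-1|=\sum_{\tau\in R}(m_\tau(a)-1)+2\,|\{\tau\in R:m_\tau(a)=0\}|\le3\Delta .
\]
Let $R'=\{\tau\in R:|X_\tau|\le q\}$. The sets $X_\tau$ are disjoint and have total size at most $qrb$, so $|R'|\ge|R|-rb\ge4rb$. Put
\[
Z(a)=\sum_{\tau\in R'}(m_\tau(a)-1)^2 .
\]
Since $|m_\tau-1|\le q$ on $R'$, a successful probe has $Z(a)\le3q\Delta=3rb/q$.

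We show that this is rare. The function $Z^2$ is a sum of terms that each involve at most four coordinates. So $Z$ has the same mean and variance for a random probe as for a uniform $a\in[q]^{\F}$, and we work with the latter.

No $m_\tau$ is identically $1$. If it were, all its summands would be constant and one summand $m_{\tau,c}$ would be identically $1$. The points $y$ for which $(c,y)$ contains a slot of $X_\tau$ would then be an exact transversal, contrary to Lemma~\ref{lem:base}. Thus either $m_\tau$ is a constant other than $1$, or it has a nonconstant summand $m_{\tau,c}$. In the second case, whatever the other coordinates are, some value of $a_c$ gives $m_\tau\ne1$. In both cases $\Pr[m_\tau\ne1]\ge1/q$, and therefore
\[
\Exp[Z]\ge4rb/q .
\]
Changing one coordinate removes at most $6b$ slots from the counts and adds at most $6b$. Each removal or addition moves one $m_\tau$ by one within $[0,q]$, which changes $Z$ by at most $2q$. The Efron--Stein inequality \cite{Ste} implies that a function of $r$ independent variables, each of which can change it by at most $\delta$, has variance at most $r\delta^2/2$. With $\delta=24qb$, the variance of $Z$ is at most $288rq^2b^2$. By Chebyshev's inequality, the fraction of successful probes is at most
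\[
\frac{288rq^2b^2}{(rb/q)^2}=\frac{288q^4}{r}.
\]
Their total quota is at most $(288q^4/r)LM=288Lq^5b\le\Delta$.
\end{proof}

In both reductions we put $E=\lceil1/\epsilon\rceil$, choose a constant $L\ge E$, and take $b=r^4p^{E}$. The pattern begins with the entry group of a stage. It ends with a group of all processors splitting into $p$ singletons, each with quota $t$. It is therefore initially connected and has $\cw=p$. We will have $t\ge b$, so $1/\epsilon\le p\le t^\epsilon$. All sizes are polynomial in the size of $\Gamma$.

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Write $\alpha_i=a_i/a$ with positive integers $a_i$ and $a$, and let $L=aE$. Level $i$ has $a_iEM$ tasks, so $t=LM$ and $\Delta\le M\le\epsilon t$. Levels $2,\dots,k$ consist of $r^4$ disjoint copies of the complete graph with level sizes $a_2EM/r^4,\dots,a_kEM/r^4$. Every task of level $2$ depends on all of level $1$. For $k=2$ this is the complete $2$-level graph. The pattern is the stage $\Sigma(\alpha_1t,(1-\alpha_1)t)$ followed by the final split.

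If $\Gamma$ is $3$-colorable, apply Lemma~\ref{lem:stage}(a) to $V_1$ and let each probe execute its own copy, level by level. The singletons are idle, and the work is at most $t+M$.

Otherwise, by Lemma~\ref{lem:stage}(b), the exit group knows at most $\Delta$ tasks outside $V_1$. Each of the $p$ singletons then executes at least $(1-\alpha_1)t-\Delta$ tasks.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:half}]
Let $L=E$, and let every level have $n=LM$ tasks. The pattern consists of $\lfloor k/2\rfloor$ stages $\Sigma(n,n)$ in series, followed by the final split. If $k$ is odd, insert before the split one group that holds all processors and has quota $n$.

Suppose $\Gamma$ is $3$-colorable. The first round of stage $j$ executes level $2j-1$ as in Lemma~\ref{lem:stage}(a), and the probes divide level $2j$ among themselves. For odd $k$ the extra group executes level $k$. The singletons are idle, and the work is at most $t+kM\le(1+\epsilon)t$.

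Suppose $\Gamma$ is not $3$-colorable. We claim that after $j$ stages at most $\Delta$ tasks beyond level $j$ have been executed. This is clear for $j=0$. If it holds for $j$, the next entry group knows at most $\Delta<n$ tasks of level $j+1$, and hence no task of a later level. Lemma~\ref{lem:stage}(b) with $V=V_{j+1}$ gives the claim for $j+1$. So at most $\lceil k/2\rceil n+\Delta$ tasks are known at the final split, and each singleton executes at least $\lfloor k/2\rfloor n-\Delta$ tasks. Since $\Delta\le\epsilon t$, the theorem follows.
\end{proof}

\subsection{Description and Analysis of Rank}

Both of our algorithms \emph{reserve} certain slots for certain tasks. A reserved slot executes its task unless it already knows it. In every other case, an active slot executes any task that it is allowed to execute. Provided that a reserved slot knows the prerequisites of its task, every slot above it knows that task.

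For a slot $z$, let $N(z)$ be the number of slots that are not strictly above $z$. Algorithm Rank sorts the slots by increasing $N(z)$ and reserves the first $|V_1|$ of them for the tasks of $V_1$, one slot for each task.

\begin{theorem}\label{thm:rank}
For every task graph, and every pattern of width $w=\wid(C)$, Rank has ratio at most
\[
\max\{1-\alpha_1,\tfrac12\}\,w+2\sqrt w .
\]
In particular, its ratio is at most $(1-\alpha_1)\cw+2\sqrt{\cw}$ if $\alpha_1\le\frac12$ and $C$ is initially connected.
\end{theorem}

\begin{proof}
Write $W=W_\OPT$. An optimal schedule executes at least $2t-W$ tasks exactly once. A slot $z$ that executes such a task lies below every idle slot of that schedule, so $N(z)\le W$. Put $y=\min\{|V_1|,\max\{0,2t-W\}\}$, and let $P$ be the set of the first $y$ slots in Rank's order. They are all reserved, and they all have $N(z)\le W$.

Cover the slots by $w$ disjoint chains, and put $D=\lfloor W/\sqrt w\rfloor$. For a chain $\Pi$, let $e_\Pi$ be the number of $z\in P$ such that more than $D$ slots of $\Pi$ are not strictly above $z$. Then $(D+1)\sum_\Pi e_\Pi\le yW$, so $\sum_\Pi e_\Pi\le y\sqrt w\le W\sqrt w$.

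The $(D+1)$st slot of $\Pi$, if there is one, lies strictly above $y-e_\Pi$ slots of $P$ and knows their tasks. So $\Pi$ has at most $D+t-y+e_\Pi$ active slots, and the work of Rank is at most $w(t-y)+2W\sqrt w$. If $y=|V_1|$, then $t-y\le(1-\alpha_1)W$. Otherwise $t-y=\min\{t,W-t\}\le W/2$.
\end{proof}

\subsection{Description and Analysis of Ladder}

From now on the task graph is complete and balanced, with $n=t/k$ tasks in each level, and the pattern is arbitrary. Write $w=\cw(C)$ and $\kappa=\lfloor k/2\rfloor$.

The idea is that a level on which the optimum spends less than $2n$ work has a task that is executed only once. Everything that the optimum does on later levels lies above that one slot. Between two such slots that are two levels apart there is room for a whole level, and it can be filled without solving a coloring problem. Different parts of the pattern may compete for the same slots, and we settle this by local search.

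\begin{definition}
A \textbf{ladder} with $j$ rungs, where $1\le j\le\kappa$, consists of slots $z_0<z_1<\dots<z_j$ and sets $X_1,\dots,X_j$, where $X_i$ contains $n$ slots strictly between $z_{i-1}$ and $z_i$. Its \textbf{root} is $z_0$, its \textbf{top} is $z_j$, and its $i$th \textbf{rung} is $(X_i,z_i)$. A \textbf{plan} is a collection of ladders whose sets $X_i$ are pairwise disjoint.
\end{definition}

A plan reserves each set $X_i$ for the tasks of $V_i$, one slot for each task. By induction on $i$, the slots of $X_i$ know all levels before $V_i$, and every slot $s\ge z_i$ knows $V_1\cup\dots\cup V_i$. Let $\pi(s)$ be the largest value of $in$ such that $s\ge z_i$ in some ladder of the plan, or $0$ if there is none. Define
\[
\rho(s)=\max\bigl(\{\pi(s)\}\cup\{\rho(s')+1:s'<s\}\bigr).
\]
Call $s$ \emph{open} if $\rho(s)<t$. Induction along the order gives $|K(s)|\ge\min\{t,\rho(s)\}$, so every active slot is open.

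Let $\lambda(z)$ be the number of open slots $s\ge z$. The function $\rho$ is nonnegative and strictly increasing. Hence every slot below an open slot is open, and
\begin{equation}\label{eq:trivial}
\lambda(z)\le wt\qquad\text{for every slot }z .
\end{equation}
Let $\rho_0$ be the function $\rho$ of the empty plan. Since $0\le\pi\le\kappa n$, induction shows that every plan satisfies
\begin{equation}\label{eq:sandwich}
\rho_0\le\rho\le\rho_0+\kappa n .
\end{equation}

To \emph{install} a ladder with root $x$, go through the ladders of the current plan. From each, delete the first rung that reserves a slot strictly above $x$, if there is one, together with all later rungs. Then add the new ladder. The result is again a plan.

Algorithm Ladder starts with the empty plan. As long as some ladder, with $j$ rungs and top $z$, satisfies $\lambda(z)>w(t-jn)$, it installs that ladder. It then outputs the schedule of the final plan.

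\begin{lemma}\label{lem:install}
Installing a ladder with $j$ rungs and top $z$ increases the number of open slots by at most $w(t-jn)-\lambda(z)$, where $\lambda$ refers to the old plan.
\end{lemma}

\begin{proof}
Let $x$ be the root, and let $\rho$ and $\rho'$ belong to the old and the new plan. Every rung $(X_i,z_i)$ that is added or deleted has $z_i>x$. So $\rho'(s)=\rho(s)$ unless $s>x$. Cover the slots $s>x$ by $w$ disjoint chains. For a chain $\Pi$, let $\lambda_\Pi$ be the number of its slots $s\ge z$ that are open in the old plan. These numbers add up to $\lambda(z)$. It suffices to show that the number of open slots of $\Pi$ increases by at most $t-jn-\lambda_\Pi$.

Suppose $\lambda_\Pi>0$. A slot $s\not\ge z$ of $\Pi$ lies below an open slot, so it was already open. The slots $s\ge z$ of $\Pi$ have distinct values $\rho'(s)\ge jn$, so at most $t-jn$ of them are open in the new plan. The bound follows.

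Suppose $\lambda_\Pi=0$. By \eqref{eq:sandwich}, a slot $s$ that becomes open satisfies
\[
t>\rho'(s)\ge\rho_0(s)\ge\rho(s)-\kappa n\ge t-\kappa n .
\]
So at most $\kappa n$ slots of $\Pi$ become open, and $\kappa n\le t-jn$ because $j+\kappa\le k$.
\end{proof}

Each iteration therefore reduces the number of open slots. An iteration takes polynomial time: a ladder with a given top and as many rungs as possible is found by a longest-path computation, in the graph that joins $s$ to $s'$ when at least $n$ slots lie strictly between them. The number $w$ can be computed by bipartite matching. So Ladder runs in polynomial time, and its final plan satisfies
\begin{equation}\label{eq:stop}
\lambda(z)\le w(t-jn)\qquad\text{whenever $z$ is the top of some ladder with $j$ rungs.}
\end{equation}
Note that \eqref{eq:stop} applies to all ladders, including those that are not in the plan.

\subsubsection{Upper Bound for Ladder on a balanced $k$-level task DAG}

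\begin{theorem}\label{thm:ladder}
For every complete balanced $k$-level task graph and every computation pattern, Ladder runs in polynomial time and has ratio at most
\[
1+\left(\frac12+\frac1k\right)\cw .
\]
\end{theorem}

\begin{proof}
Fix an optimal schedule. In this proof, executions and idleness refer to that schedule, while openness and $\lambda$ refer to Ladder's final plan. Let $U$ be the set of slots that are both open and idle. The work of Ladder is at most $W_\OPT+|U|$.

In each level $V_i$ choose a task $\tau_i$ with the fewest executions. Let $H_i$ be the set of slots that execute $\tau_i$, and call the members of $H_1\cup\dots\cup H_k$ \emph{nodes}. There are at most $W_\OPT/n$ nodes. Put $\beta=wn/2$, so that $wt=2k\beta$. We will charge $|U|$ to the nodes so that each node pays at most $(1+2/k)\beta$. This gives $|U|\le(\frac12+\frac1k)w\,W_\OPT$, as required.

\smallskip\noindent\emph{A forest.}
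Every slot of $U$ lies above a node of $H_k$, and every node of $H_{i+1}$ lies above a node of $H_i$. In each case choose one such node as the parent. Call a node \emph{live} if it has a descendant in $U$ under the parent relation, and \emph{dead} otherwise. The live nodes and $U$ form a forest, with roots in $H_1$ and with $U$ as its set of leaves.

For a tree $T$ of this forest, let $u(T)$ be its number of leaves and $d(T)$ its number of nodes. The number of nodes of $T$ in $H_i$ equals $1$ for $i=1$ and does not decrease with $i$. Let $\ell$ be the last index at which it is $1$, let $s_1<\dots<s_\ell$ be the nodes of $T$ in $H_1,\dots,H_\ell$, and put $z_T=s_\ell$. All leaves of $T$ lie above $z_T$, and
\[
d(T)\ge2k-\ell\ge k .
\]
Call $T$ \emph{heavy} if $u(T)>k\beta$, and \emph{light} otherwise. By \eqref{eq:trivial}, at most $2k\beta$ leaves lie above any slot. Therefore
\begin{equation}\label{eq:disjoint}
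\text{no slot $s$ satisfies both $s\le z_T$ and $s\le z_{T'}$ for distinct heavy trees $T,T'$.}
\end{equation}
We treat each heavy tree $T$ according to one of two cases.

\smallskip\noindent\emph{Case 1: another tree $T'$ has its root $x\le z_T$.}
The leaves of both trees lie above $x$, so
\[
u(T)+u(T')\le2k\beta\le\beta\,(d(T)+d(T')).
\]
In particular $T'$ is light. Choose one such $T'$, and charge the leaves of $T$ and $T'$ evenly to the nodes of these two trees. By \eqref{eq:disjoint}, no other heavy tree chooses $T'$.

\smallskip\noindent\emph{Case 2: no other tree has its root $x\le z_T$.}
Then every node $s\le z_T$ other than $s_1,\dots,s_\ell$ is dead. Call an index $i\le\ell$ \emph{good} if $s_i$ is the only node $s\le z_T$ in $H_i$. Let $\gamma$ be the number of good indices. There are at least $\ell-\gamma$ dead nodes below $z_T$.

Let $i$ and $i'\ge i+2$ be good. The slot $s_{i'}$ executes a task of level $i'$, so at least $n$ slots strictly below it execute tasks of level $i+1$. Each of these lies strictly above a node of $H_i$. That node is below $z_T$, so it is $s_i$. Hence at least $n$ slots lie strictly between $s_i$ and $s_{i'}$.

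If $\gamma\ge3$, the first, third, fifth, \dots\ good indices thus give a ladder with $\lfloor(\gamma-1)/2\rfloor\ge(\gamma-2)/2$ rungs. All leaves of $T$ lie above its top, so \eqref{eq:stop} gives
\[
u(T)\le w\left(t-\frac{\gamma-2}{2}\,n\right)=\beta\,(2k-\gamma+2).
\]
If $\gamma\le2$, the same bound follows from \eqref{eq:trivial}.

Charge the leaves of $T$ evenly to the nodes of $T$ and the dead nodes below $z_T$. There are at least $(2k-\ell)+(\ell-\gamma)=2k-\gamma\ge k$ of these, so each pays at most $(1+2/k)\beta$. By \eqref{eq:disjoint}, no dead node is charged by two heavy trees.

\smallskip
Finally, each light tree that was not chosen in Case 1 charges its leaves to its own nodes, which pay at most $\beta$ each. All of $U$ has now been charged, and no node has been charged twice.
\end{proof}

Some restriction on the level sizes is necessary for a coefficient near $\frac12$. By Theorem~\ref{thm:two}, unless $\mathrm{P}=\mathrm{NP}$, no coefficient below $1$ is attainable in polynomial time on all complete task graphs.

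\section{Conclusions}

We studied cooperative scheduling of dependent tasks by polynomial-time algorithms that know the whole computation pattern in advance. Assuming $\mathrm{P}\ne\mathrm{NP}$, their ratio is still linear in the computation width. On complete $2$-level graphs with $\alpha_1\le1/2$ and initially connected patterns, the best coefficient is exactly $1-\alpha_1$, which is very close to that of the on-line algorithm Modified-$RS$. On complete balanced $k$-level graphs with $k\ge2$ and arbitrary patterns, it lies between $\lfloor k/2\rfloor/k$ and $\frac12+\frac1k$.

We have not closed this last gap, which is at most $3/(2k)$. Our hard patterns also have unbounded computation width, and we do not determine the best polynomial-time ratio when $\cw$ is a fixed constant.

\end{document}
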